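# Strategyproof cost sharing in the core for set multicover with arbitrary utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strategyproof mechanism of Devanur, Mihail and Vazirani for the set multicover game requires decreasing marginal utilities. We remove this assumption. For $n$ bidders with arbitrary nondecreasing utilities and $m$ sets, we give deterministic posted-price mechanisms that lie in the core and recover a $1/\alpha$ fraction of the cost. If sets may be bought repeatedly, then $\alpha=O(\log mn)$, which is optimal in the worst case for polynomially many sets. If each bidder can moreover combine up to $K$ services, then $\alpha=O(\log 2K\cdot\log mn)$, and a family of instances shows that deterministic posted prices cannot avoid this product. For one service per bidder and sets that may be bought only once, $\alpha=O(\log mn\cdot\log\log mn)$.

*Keywords:* Cost sharing; Core; Strategyproofness; Set multicover; Posted prices

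## 1. Introduction

A cost-sharing mechanism is in the core if no group of users pays more than it would cost to serve that group alone. Devanur, Mihail and Vazirani [4] turned the greedy set cover algorithm into a strategyproof mechanism that is in the core and recovers an $\Omega(1/\log n)$ fraction of the cost. They extended it to the set multicover game, in which a bidder may be covered several times. Their extension sells covers one at a time, and is strategyproof only under the assumption that each cover is worth no more than the previous one.

Redundancy is often valued differently. A user who needs three replicas for a majority vote may have little use for the first two. We therefore ask whether the assumption is needed: does the core remain compatible with strategyproofness and logarithmic cost recovery when covers are complements?

We show that it does. Our mechanism approaches each bidder once, with a price list, and recovers an $\Omega(1/\log mn)$ fraction of the cost. For polynomially many sets this matches the guarantee of Ref. [4] up to a constant factor, and no core allocation does better in the worst case. We extend the method to bidders who combine $K$ services, losing a factor $O(\log 2K)$, and to the game in which each set is available only once, losing a factor $O(\log\log mn)$.

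To our knowledge, earlier mechanisms for such games either restrict the utilities or give up the core. Mehta et al. [10] treat several levels of service under diminishing marginal utilities. The ascending mechanism of Birmpas et al. [2] requires symmetric submodular utilities. Dobzinski and Ovadia [5] allow arbitrary utilities, but may charge more than the cost. Moulin's sequential mechanism [11], also analyzed in Ref. [2], allows arbitrary utilities and is the model for our posted prices. However, it recovers the whole cost, so it cannot always be in the core for set cover.

Our weight updates and exponential potentials come from online covering [1,3]. An online algorithm takes the order of the bidders as given. We show that a prescribed order can force deterministic posted prices to lose a factor $\Omega(\log^2 n)$, even with polynomially many sets. Our first mechanism instead chooses the least covered bidder and accumulates its past weights, in the manner of Garg and Könemann [6].

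Gupta et al. [7,8] obtained $O(\log mn)$-competitive covering algorithms for requests arriving in random order. As in Ref. [7], we scale each update by the cost of the cheapest available set. Their requests are fixed before the order is drawn, and they bound the expected cost. Here the requests depend on the prices, and the payments of every coalition must be bounded in every run.

Our bounds, unlike that of Ref. [4], depend on $\log m$. We also make no claim about economic efficiency, which is studied for the set cover mechanism of Ref. [4] in Ref. [13].

### 1.1. Organization

Section 2 defines the set multicover game and gives the basic mechanism. Section 3 treats several services, and Section 4 treats sets that can be bought only once. Section 5 contains the lower bounds.

## 2. The set multicover game

There are $n\ge2$ bidders and $m\ge2$ sets of bidders. Set $T$ has a rational cost $c_T>0$, and every bidder lies in some set. For a vector $y$ indexed by the sets, write $y(i)=\sum_{T\ni i}y_T$ and $c\cdot y=\sum_Tc_Ty_T$. The symbol $\log$ denotes the binary logarithm.

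**Definition 1.** Bidder $i$ has a private nondecreasing utility $u_i$ on the *levels* $0,1,\dots,R_i$, with $u_i(0)=0$, and reports it as a table. A mechanism returns levels $r_i$, payments $x_i$, and a multiset of sets that covers each $i$ at least $r_i$ times. The benefit of $i$ is $u_i(r_i)-x_i$.

Let $R=\max_iR_i$. Let $C(S)$ be the least cost of covering every $i\in S$ at least $r_i$ times. We use the following requirements, after Ref. [4].

1. *Strategyproofness:* a truthful report maximizes a bidder's benefit, whatever the others report. *Weak group-strategyproofness* asks that no coalition can make all its members strictly better off by misreporting.
2. *Core:* $\sum_{i\in S}x_i\le C(S)$ for every coalition $S$.
3. *$\alpha$-approximate budget balance (BB):* the payments total at least $1/\alpha$ times the cost of the returned cover. The core already excludes a surplus.
4. *No positive transfer (NPT):* payments are nonnegative.
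5. *Voluntary participation (VP):* no bidder pays more than his reported utility for his level.
6. *Consumer sovereignty (CS):* for every level, a bidder has a report that gives him exactly that level, whatever the others report.

The word "exactly" in CS prevents a mechanism from avoiding the problem by selling only the top level.

**Definition 2.** A *posted-price mechanism* keeps a set $U$ of waiting bidders, initially everyone. It repeatedly selects a waiting bidder and a nonnegative price list in which level 0 is free. Both are deterministic functions of the instance and the levels taken so far. The bidder takes a minimal level among those maximizing reported utility minus price, pays, and leaves $U$.

**Lemma 1.** *A posted-price mechanism with finite nondecreasing price lists is weakly group-strategyproof and satisfies NPT, VP and CS.*

**Proof.** The first member of a coalition to be approached faces the same list as under truthful reporting, so he cannot gain. NPT and VP are immediate. There are finitely many histories, so some number $M$ exceeds every price. Reporting $M$ for levels at least $r\ge1$, and 0 otherwise, yields exactly $r$. The zero report yields level 0. □

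### 2.1. Raising and rounding

The next two lemmas apply to any system of $m$ sets. For now its elements are the bidders. The first lemma is a standard use of conditional expectations [12].

**Lemma 2.** *Let $w\ge0$ be rational. Suppose that at most $k$ families of sets $\mathcal F_j$ and integers $r_j\ge1$ satisfy $\sum_{T\in\mathcal F_j}w_T\ge2r_j+2\ln k$. Then we can find integers $X_T\in\{\lfloor w_T\rfloor,\lceil w_T\rceil\}$ with $c\cdot X\le2c\cdot w$ and $\sum_{T\in\mathcal F_j}X_T\ge r_j$ for all $j$. The time is polynomial in the input size and $\max_Tw_T$.*

**Proof.** Assume $w\ne0$, and round the coordinates independently with $\mathbb EX_T=w_T$. Then $\mathbb E\,2^{-X_T}\le e^{-w_T/2}$. Hence
$$\frac{c\cdot X}{2c\cdot w}+\sum_j2^{\,r_j-1-\sum_{T\in\mathcal F_j}X_T}$$
has expectation at most $\frac12+\sum_j\frac{(2/e)^{r_j}}{2k}<1$. Fix the coordinates one at a time without increasing the conditional expectation. At the end every term is less than 1. □

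Our mechanisms maintain a vector $y\ge0$, initially zero. A *halving* replaces $y$ by $y/2$.

**Definition 3.** A *raise* is given by a set $D$ of elements, demands $r_e>2y(e)$ for $e\in D$, and numbers $\pi_e\ge0$ with $\sum_{e\in D\cap T}\pi_e\le c_T$ for every $T$. Its *charge* is $\sum_{e\in D}\pi_er_e$. It performs, for every $T$,
$$y_T\leftarrow y_T+\sum_{e\in D\cap T}\frac{\pi_e}{c_T}\Big(y_T+\frac{r_e}{2m}\Big).$$

Put $L=2\lceil\log n\rceil$ and $\beta=2\big(1+L+\lceil\log(1+2m)\rceil\big)$.

**Lemma 3.** *Consider any sequence of raises and at most $L$ halvings.*

*(a) Each raise increases $c\cdot y$ by at most its charge.*

*(b) Select any of the raises, and let $y^*\ge0$ satisfy $y^*(e)\ge r_e$ for all their demands. Then their total charge is at most $\beta\,c\cdot y^*$.*

**Proof.** The increase in (a) is at most $\sum_e\pi_e(y(e)+r_e/2)\le\sum_e\pi_er_e$.

For (b), call $T$ *short* at a selected raise if $y_T<y_T^*$ just before it. For each $e\in D$,
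$$\sum_{\text{short }T\ni e}\min(r_e,y_T^*)\ge r_e/2 .$$
This is clear if some term equals $r_e$. Otherwise the sum is at least $y^*(e)-y(e)>r_e/2$. The charge is therefore at most $2\sum_{T\text{ short}}c_Ty^*_T\varepsilon_T$, where
$$\varepsilon_T=\sum_{e\in D\cap T}\frac{\pi_e}{c_T}\min\Big(1,\frac{r_e}{y^*_T}\Big)\le1 .$$

Fix $T$ with $y_T^*>0$, and let $\varphi=\log(y_T+y^*_T/2m)$. A selected raise at which $T$ is short increases $\varphi$ by at least $\log(1+\varepsilon_T)\ge\varepsilon_T$. No raise decreases $\varphi$, and a halving decreases it by at most 1. Just before the last selected raise at which $T$ is short, $\varphi$ exceeds its initial value by at most $\log(1+2m)$. So the values $\varepsilon_T$ at these raises total at most $1+L+\log(1+2m)\le\beta/2$. □

### 2.2. The mechanism

Let $\kappa_i$ be the cost of a cheapest set containing $i$. A bidder receives up to $2y(i)$ covers for free. For any higher level he pays a $1/\beta$ fraction of his stand-alone cost.

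The difficulty lies in supplying the free covers, since rounding a small fractional coverage can cost another factor $\log n$. The mechanism therefore begins with bidders who get nothing for free. Whenever there is no such bidder, it moves half of $y$ into a reserve $z$, which then helps *every* waiting bidder. After $L$ such moves, rounding costs only a constant factor.

**Algorithm 1** (*Mechanism for set multicover*).

1. Set $y=z=0$.
2. While $U\neq\emptyset$, choose $i\in U$ minimizing $y(i)$.
   - If $y(i)\ge1/2$ and fewer than $L$ halvings have occurred, add $y/2$ to $z$ and halve $y$.
   - Otherwise approach $i$. Level $r$ is free if $r\le2y(i)$, and costs $r\kappa_i/\beta$ otherwise. If he takes $r_i>2y(i)$, buy $r_i$ copies of his cheapest set and perform the raise with $D=\{i\}$ and $\pi_i=\kappa_i$.
3. Cover the bidders who took a positive free level by applying Lemma 2 to $w=4(y+z)$.

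Throughout the paper, $P$ denotes the total charge in a run. Here the payments total $P/\beta$.

**Lemma 4.** *Step 3 is valid, and the returned cover costs at most $9P$.*

**Proof.** The vector $y+z$ never decreases, and $c\cdot(y+z)\le P$ by Lemma 3(a). If $i$ takes a positive free level, then $y(i)\ge r_i/2\ge1/2$. Thus all $L$ halvings occurred while he waited, and each added at least $1/4$ to $z(i)$. Hence $w(i)\ge2r_i+L\ge2r_i+2\ln n$. Step 3 costs at most $8P$, and the sets bought in step 2 cost $P$. □

The core property is Lemma 3(b), with $y^*$ an optimal cover for the coalition. There are at most $n+L$ iterations, each adding polynomially many bits to a common denominator, and always $y_T\le2R$. Together with Lemma 1, this gives the following.

**Theorem 5.** *For arbitrary nondecreasing utilities, with sets that may be bought repeatedly, Algorithm 1 runs in polynomial time, is weakly group-strategyproof, satisfies NPT, VP and CS, is in the core, and is $9\beta=O(\log mn)$-approximate BB.*

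## 3. Several services

Now let the sets cover a ground set of *services*. Bidder $i$ has a public list $E_i$ of at most $K$ services, and lists may overlap. An *option* for him is a vector $r\in\{0,\dots,R\}^{E_i}$, which requires each $e\in E_i$ to be covered at least $r_e$ times. His utility is any nondecreasing function of the option that vanishes at 0. Sets may still be bought repeatedly. The definitions and Lemma 1 carry over with options in place of levels.

### 3.1. The mechanism

We keep an integral *stock* $X$ of purchased sets. Call a waiting bidder *ready* if every service $e$ on his list has $y(e)<1/2$ or $X(e)\ge2y(e)$. Keeping everyone ready would be expensive, but we need only one ready bidder at a time. Put $\lambda=2\lceil\log K\rceil+2$.

**Algorithm 2** (*Mechanism for several services*). Set $y=0$. While $U\ne\emptyset$, run the following *epoch*.

1. Set $B=c\cdot y$ and $n_0=|U|$, and start a new stock $X=0$. Earlier purchases remain in the final cover.
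2. Restock as described below, and approach a ready bidder. For an option $r$, let $D=\{e:r_e>X(e)\}$. Its price is $1/\beta$ times
$$\min\{c\cdot w:\ w\ge0,\ w(e)\ge r_e\text{ for all }e\in D\}.$$
3. For the option taken, let $w$ and $\pi$ be optimal primal and dual solutions. Cover the demands in $D$ by applying Lemma 2 to $\lambda w$. Perform the raise given by $D,r,\pi$.
4. If $|U|\le n_0/2$, halve $y$ and end the epoch. Otherwise, if the increases of $c\cdot y$ in this epoch total more than $B$, end the epoch. Otherwise return to step 2.

Readiness gives $r_e>2y(e)$ on $D$, so the raise is legal. Its charge equals the LP value. Since $\lambda r_e\ge2r_e+2\ln K$, Lemma 2 applies, and step 3 costs at most $2\lambda$ times the charge. There are at most $1+\log n\le L$ halvings.

**Lemma 6.** *The sum of $B$ over all epochs is at most three times the total increase of $c\cdot y$.*

**Proof.** In an epoch that ends without a halving, the increases exceed $B$. In one that ends with a halving, the decreases total at least $B/2$. Over the whole run, the decreases do not exceed the increases. □

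It remains to describe restocking. If $B=0$, then $y=0$ at every approach in the epoch and everyone is ready. So assume $B>0$.

A *test* is a pair $s=(i,e)$, where $i$ was waiting at the start of the epoch and $e\in E_i$. We keep a vector $\bar y\le y$, which is zero at the start of the epoch. The *deficit* and *weight* of $s$ are
$$d_s=\lambda\bar y(e)-X(e),\qquad\omega_s=\sigma2^{\lceil d_s\rceil},\qquad\text{where }\sigma=\frac{8B}{Kn_0}.$$
Let $\omega(T)$ be the total weight of the tests whose service lies in $T$.

To restock, bring $\bar y$ up to $y$ in *steps*. A step increases one coordinate by $1/\lambda$, or by the remaining difference if that is smaller. Before each step, and at the end, keep adding to the stock a copy of any set with $\omega(T)\ge c_T$, until there is no such set.

**Lemma 7.** *After restocking, some waiting bidder is ready. The stock of an epoch costs $O(\lambda B)$.*

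**Proof.** After restocking,
$$\sum_{s=(i,e)}\omega_s\,y(e)=\sum_Ty_T\,\omega(T)\le c\cdot y\le2B .$$
A test that violates readiness has $d_s>(\lambda-2)y(e)\ge\log K$. It contributes more than $\sigma K/2=4B/n_0$ to this sum. So there are fewer than $n_0/2$ such tests, while more than $n_0/2$ bidders are waiting.

For the cost, let $\Phi=\sigma\sum_s2^{d_s}$, which is initially at most $8B$. Buying $T$ halves the terms of its tests, so it lowers $\Phi$ by at least $\omega(T)/4\ge c_T/4$. Since $2^u-1\le u$ on $[0,1]$, a step of size $\Delta$ on $T$ increases $\Phi$ by at most $\lambda\Delta\,\omega(T)\le\lambda\Delta c_T$. The steps therefore add at most $2\lambda B$ in all, and the stock costs at most $4(8+2\lambda)B$. □

By Lemmas 3(a), 6 and 7, the returned cover costs $O(\lambda P)$. Lemma 3(b) gives the core property, and the price lists are nondecreasing. There are polynomially many steps because $y_T\le2R$. There are polynomially many purchases because $\omega(T)\le16B\cdot2^{2\lambda mR-X_T}$.

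**Theorem 8.** *With at most $K$ services per bidder and sets that may be bought repeatedly, Algorithm 2 is weakly group-strategyproof, satisfies NPT, VP and CS, is in the core, and is $O(\log 2K\cdot\log mn)$-approximate BB. Apart from finding each bidder's best option, it runs in time polynomial in the instance size and $R$.*

## 4. Sets that can be bought only once

We return to the game of Section 2, but now every cover, including those defining $C(S)$, must consist of distinct sets. Bidder $i$ lies in at least $R_i$ sets.

The reserve of Algorithm 1 no longer suffices, because a bidder may ask for all his reserve sets and one more. We will instead buy sets on credit. A bidder who asks for more than is free helps to repay the credit, and these repayments finance replacements.

Round all costs down to powers of two. This preserves the core guarantee and loses a factor 2 in cost recovery. Put
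$$\Lambda=4\lceil\log mn\rceil,\qquad g(Y)=\begin{cases}\lfloor Y/4\rfloor&\text{if }Y\ge\Lambda,\\0&\text{otherwise,}\end{cases}\qquad\beta'=L+\Lambda+2+\lceil\log(1+m)\rceil .$$

### 4.1. The mechanism

Every set is *open*, *lent* or *settled*. All sets are initially open. An open set may become lent or settled, and a lent set may become settled. A set is bought when it ceases to be open, and its coordinate $y_T$ is then set to zero.

Epochs, the quantities $B$ and $n_0$, and halvings are as in Algorithm 2. Lemma 6 holds with the same proof.

A *test* is now a triple $s=(i,\tau,t)$. Here $i$ was waiting at the start of the epoch, and $\tau\in(B/m,2B]$ and $t\in[1,\Lambda]$ are powers of two. Its family $\mathcal F_s$ consists of the sets that contain $i$ and cost at least $\tau$. Write $y(s)=\sum_{T\in\mathcal F_s}y_T$. The test *fails* if $y(s)\ge t$ and $\mathcal F_s$ contains fewer than $t$ lent sets. A bidder is *ready* if none of his tests fails.

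**Algorithm 3** (*Mechanism with distinct sets*). At the start of an epoch, record $B$ and $n_0$. Then settle all lent sets and all sets of cost at most $B/m$. Within the epoch, repeat the following.

1. Run the lending routine of Section 4.2 and choose a ready bidder $i$. Suppose he lies in $a$ lent sets, in $b$ settled sets, and in the open sets $T_1,\dots,T_\ell$, listed by nondecreasing cost. Let $Y_k=\sum_{j>k}y_{T_j}$.
2. For a level $r$, let $k\in\{0,\dots,\ell\}$ be least such that $a+b+k+g(Y_k)\ge r$. If $k=0$, the charge $p$ is zero. Otherwise put $\tau=c_{T_k}$, and let $p$ be the sum of the $r-b$ smallest numbers $\min(c_T,\tau)$ over the unsettled sets $T\ni i$. The price of the level is $p/\beta'$.
3. If the level taken has $k\ge1$, do the following.
   - Give each unsettled $T\ni i$ a *load* of $\min(1,\tau/c_T)$.
   - Settle $T_1,\dots,T_k$. For every other open $T\ni i$, increase $y_T$ by $(\tau/c_T)(y_T+1/m)$.
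   - Settle every open set with $y_T\ge1$.
   - Settle every lent set whose load since being lent has reached $\Lambda$. We call such a set *repaid*.

After the last epoch, let $w_T$ be the smaller of 1 and the largest value ever taken by $y_T$. Use Lemma 2 to give each bidder $g(Y_k)$ sets from his family $\{T_{k+1},\dots,T_\ell\}$. Return these sets together with all bought sets.

Lemma 2 applies, because the family has $w$-mass at least $Y_k$, and $g(Y_k)\ge1$ implies $Y_k\ge2g(Y_k)+2\ln n$. Since $w\le1$, each bidder obtains at least $a+b+k+g(Y_k)$ distinct sets. The price lists are nondecreasing, since $k$ and $\tau$ are nondecreasing in $r$.

**Lemma 9.** *The payments are in the core.*

**Proof.** A load $\varepsilon$ on an open set either settles it or increases $\log(y_T+1/m)$ by at least $\varepsilon$. Before each such load, $y_T<1$. As in Lemma 3, the load received while open is at most $1+L+\log(1+m)$. The load received while lent is at most $\Lambda+1$. So every set receives total load at most $\beta'$.

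Let $\mathcal Q$ be an optimal cover for a coalition. When a member $i$ is charged, at least $r_i-b$ unsettled sets of $\mathcal Q$ contain him. His charge is thus at most the sum, over $T\in\mathcal Q$, of $c_T$ times the load he puts on $T$. The charges of the coalition total at most $\beta'\sum_{T\in\mathcal Q}c_T$. □

**Lemma 10.** *A bidder with charge $p$ increases $c\cdot y$ by at most $5p$, and his sets $T_1,\dots,T_k$ cost at most $p$. All repaid sets together cost at most $P/\Lambda$.*

**Proof.** Let $k\ge1$. Minimality of $k$ gives $r-b\ge a+k+g(Y_{k-1})$. The numbers $\min(c_T,\tau)$ for $T_{k+1},\dots,T_\ell$ all equal $\tau$, the largest possible value. Therefore
$$p\ \ge\ \sum_{\text{lent }T\ni i}\min(c_T,\tau)+\sum_{j\le k}c_{T_j}+\tau\,g(Y_{k-1}).\tag{1}$$
The second sum proves the claim about $T_1,\dots,T_k$. Over the run, a repaid set $T$ contributes at least $\Lambda c_T$ to the first sums. This proves the claim about repaid sets.

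The increase of $c\cdot y$ is at most $\tau(Y_k+1)$. There are three cases.

- If $Y_k<1$, use $p\ge\tau$.
- If $Y_k\ge\Lambda$, then $Y_k\le4g(Y_{k-1})+4$, while $p\ge\tau(1+g(Y_{k-1}))$.
- Otherwise, choose a power of two $t$ with $t\le Y_k<2t$. We have $\tau>B/m$ because $T_k$ is open, and $\tau\le\tau Y_k\le c\cdot y\le2B$. So $(i,\tau,t)$ is a test. It does not fail, so $i$ lies in at least $t$ lent sets of cost at least $\tau$. Then (1) gives $p\ge\tau(t+1)$.

In each case $\tau(Y_k+1)\le5p$. □

### 4.2. Lending

If $B=0$ there are no tests, so assume $B>0$. Each bidder has at most $J=\Lambda\lceil1+\log\Lambda\rceil$ tests. In this section put $\lambda=\lceil\log J\rceil$ and $\sigma=8B/(2^\lambda n_0)$. Note that $\lambda=\Theta(\log\Lambda)$ and $2^\lambda=O(\lambda\Lambda)$.

As in Section 3, a vector $\bar y$ starts the epoch at zero and is brought up to $y$ in steps of size at most $1/\lambda$. Its coordinate is also set to zero when a set ceases to be open. Lent sets give *credits* to tests, and these credits are withdrawn when the set is settled. With $q_s$ the current total credit of $s=(i,\tau,t)$, define
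$$d_s=\lambda\min\Big(1,\frac{\bar y(s)}t\Big)-\frac{q_s}t,\qquad\omega_s=\begin{cases}\sigma2^{\lceil d_s\rceil}/t&\text{if }d_s>0,\\0&\text{otherwise,}\end{cases}\qquad\omega(T)=\sum_{s:\,T\in\mathcal F_s}\omega_s .$$

Before each step, and at the end of the routine, keep lending any open set with $\omega(T)\ge c_T$, until there is none. Lending $T$ gives the credit $\delta=c_T/\omega(T)\le1$ to each test of positive weight whose family contains $T$. The credit is scaled in this way so that its later withdrawal can be charged to $c_T$, however many tests use $T$.

**Lemma 11.** *After the routine, some waiting bidder is ready. The sets lent in an epoch cost $O(\lambda B+2^\lambda W)$, where $W$ is the cost of the sets repaid in that epoch.*

**Proof.** After the routine, $\sum_s\omega_s\,y(s)=\sum_Ty_T\,\omega(T)\le2B$. A failing test has $q_s<t$, and hence $\lceil d_s\rceil=\lambda$. It contributes at least $\sigma2^\lambda=8B/n_0$ to the sum. So at most $n_0/4$ tests fail, and a ready bidder exists.

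For the cost, use the potential
$$\Phi=\sigma\sum_{s=(i,\tau,t)}\Big(\max(2^{d_s},2)-\frac{q_s}t\Big).$$
It changes as follows.

- *Lending $T$.* No term increases. The deficit of a credited test falls by at least $\delta/t\le1$. If $d_s\ge2$, the first part of its term lowers $\Phi$ by at least $\sigma2^{d_s}\delta/(2t)\ge\delta\omega_s/4$. If $0<d_s<2$, the second part lowers $\Phi$ by $\sigma\delta/t\ge\delta\omega_s/4$. In total $\Phi$ falls by at least $c_T/4$.
- *A step of size $\Delta$ on $T$.* The deficit of a test with $T\in\mathcal F_s$ rises by at most $\lambda\Delta/t\le1$. If $d_s\le0$, its term is unchanged. Otherwise it adds at most $\lambda\Delta\omega_s$ to $\Phi$. So $\Phi$ rises by at most $\lambda\Delta c_T$, and by at most $2\lambda B$ over all steps.
- *Settling an open set.* No term increases.
- *Repaying $T$.* Deficits never exceed $\lambda$. So withdrawing the credits raises $\Phi$ by at most $(2^\lambda+1)\sum\sigma\delta/t$, summed over the tests credited by $T$. Each had weight at least $2\sigma/t$ when $T$ was lent, so $\sum\sigma\delta/t\le c_T/2$. The rise is at most $2^\lambda c_T$.

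A test receives credit only when $q_s/t<\lambda$, so always $q_s/t\le\lambda+1$. There are at most $2^\lambda n_0$ tests. Hence $\Phi$ never lies more than $8(\lambda+1)B$ below its initial value. The lent sets therefore cost at most $4\big(8(\lambda+1)B+2\lambda B+2^\lambda W\big)$. □

We can now add up the costs. By Lemmas 10 and 6, the increases of $c\cdot y$ total at most $5P$, and the values of $B$ total at most $15P$. This accounts, within $O(P)$, for the sets settled on reaching $y_T\ge1$, the cheap sets settled at the start of epochs, and the final rounding. The sets $T_1,\dots,T_k$ cost at most $P$ in all. The lent sets cost $O(\lambda P+2^\lambda P/\Lambda)=O(\lambda P)$. The payments total $P/\beta'$.

Each set is lent at most once, there are polynomially many steps, and all numbers have polynomial length. We have proved the following.

**Theorem 12.** *In the set multicover game with arbitrary nondecreasing utilities and each set available once, Algorithm 3 runs in polynomial time, is weakly group-strategyproof, satisfies NPT, VP and CS, is in the core, and is $O(\log mn\cdot\log\log mn)$-approximate BB.*

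We do not know whether the factor $\log\log mn$ is necessary.

## 5. Lower bounds

We place copies of the standard integrality gap example for set cover (see Ref. [14]) on a binary tree. Korman [9] used a similar composition for online set cover.

Fix integers $h,d\ge1$ and take the complete binary tree of depth $h$. The elements are the pairs $(v,a)$, where $v$ is a non-root node and $a\in\mathbb F_2^d\setminus\{0\}$. For each leaf $\rho$ and each $b\in\mathbb F_2^d$ there is a set of cost 1. It contains $(v,a)$ if $v$ lies on the path from the root to $\rho$ and $\langle a,b\rangle=1$. Thus $m=2^{h+d}$. We take $R=1$ and use two facts.

- An element at depth $t$ lies in a $2^{-t-1}$ fraction of the sets.
- Covering all elements at $j$ nodes of the same depth costs at least $jd$. Indeed, no set meets two of these nodes, and the vectors $b$ used at each node must span $\mathbb F_2^d$.

Take $h=1$, let the elements be the bidders, and serve them all. The cost is at least $2d$, while averaging the core constraints of the sets bounds the payments by 4. This is the known bound $\alpha=\Omega(\log n)$ for the core, and it shows that Theorem 5 is optimal for polynomially many sets. Posted prices face a further obstacle.

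**Lemma 13.** *Consider a posted-price mechanism for this set system that is in the core, satisfies CS, and is $\alpha$-approximate BB. Suppose some run, in which each bidder takes at most one element, begins with consecutive phases $1,\dots,h$ of the following kind. In phase $t$ only elements of depth $t$ are taken, and all elements at $2^{t-1}$ or more nodes of that depth are taken. Then $\alpha\ge hd/8$.*

**Proof.** Let $Q_t$ be the total payment in phase $t$. The bidders who took an element of a given set pay at most 1 together. Averaging over the sets gives $\sum_t2^{-t-1}Q_t\le1$.

If everyone after phase $t$ reported zero instead, the first $t$ phases would be unchanged and nothing more would be paid. Hence $Q_1+\dots+Q_t\ge2^{t-1}d/\alpha$. Therefore
$$\frac{hd}{2\alpha}\le\sum_{t=1}^h2^{-t}(Q_1+\dots+Q_t)\le2\sum_{t=1}^h2^{-t}Q_t\le4 .\qquad\square$$

**Theorem 14.** *Consider deterministic posted-price mechanisms that are in the core, satisfy CS, and are $\alpha$-approximate BB.*

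*(a) For every $h$ there are an instance with $K=R=1$ and $m,n\le2^{2h+1}$, and an order of its bidders, such that every mechanism following this order has $\alpha\ge h^2/8$.*

*(b) For all $h,d$ there is an instance with $R=1$, $K=h(2^d-1)$, $m=2^{h+d}$ and $n=2^{3h+d+2}$ on which $\alpha\ge hd/8$, even if the mechanism chooses the order adaptively.*

**Proof.** By CS and determinism, any sequence of choices by the bidders is realized by a fixed profile of reports. So we may specify the choices adaptively.

For (a), take $d=h$, let the bidders be the elements in order of depth, and let each take level 1. Apply Lemma 13.

For (b), a *type* is a tuple $(v_1,\dots,v_h)$, where $v_t$ is any node of depth $t$. The list of a bidder of this type consists of all elements at these $h$ nodes. A *box* is a product $G_1\times\dots\times G_h$, where $G_t$ contains at least half the nodes of depth $t$.

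There are at most $2^{2^{h+1}}$ boxes. A sample of $2^{2h+1}$ independent uniform types misses a given box with probability at most $e^{-2^{h+1}}$. So some sample meets every box. Create $2^{h+d+1}$ bidders for each member of this sample. This number of copies exceeds the number of elements.

In phase $t$, an approached bidder takes a previously untaken element at his node $v_t$ if there is one, and takes nothing otherwise. End the phase when $2^{t-1}$ nodes of depth $t$ are exhausted. After phase $h$, everyone takes nothing.

Suppose the bidders run out before some phase $t$ ends. For $j\le t$, let $G_j$ be the set of unexhausted nodes of depth $j$. For $j>t$, let $G_j$ contain all nodes of depth $j$. These sets form a box, which contains a sampled type. Every bidder of that type took a new element. This is impossible, because there are more such bidders than elements. So all phases end, and Lemma 13 applies. □

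For $\log h\le d\le h$, the instances in (b) have $m\le n$, $\log n=\Theta(h)$ and $\log K=\Theta(d)$. Thus Theorem 8 is optimal up to a constant factor among deterministic posted-price mechanisms on this family, in which $K$ ranges from order $\log^2n$ to a power of $n$. Whether other strategyproof mechanisms can avoid the factor $\log K$ remains open.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor, The online set cover problem, SIAM Journal on Computing 39 (2009) 361–370.

[2] G. Birmpas, E. Markakis, G. Schäfer, Cost sharing over combinatorial domains: complement-free cost functions and beyond, Proc. ESA, 2019; arXiv:1910.06384.

[3] N. Buchbinder, J. Naor, Online primal-dual algorithms for covering and packing, Mathematics of Operations Research 34 (2009) 270–286.

[4] N.R. Devanur, M. Mihail, V.V. Vazirani, Strategyproof cost-sharing mechanisms for set cover and facility location games, Decision Support Systems 39 (2005) 11–22.

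[5] S. Dobzinski, S. Ovadia, Combinatorial cost sharing, Proc. ACM EC, 2017; arXiv:1704.08480.

[6] N. Garg, J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, SIAM Journal on Computing 37 (2007) 630–652.

[7] A. Gupta, G. Kehne, R. Levin, Random order set cover is as easy as offline, Proc. FOCS, 2021; arXiv:2111.06842.

[8] A. Gupta, G. Kehne, R. Levin, Set covering with our eyes wide shut, Proc. SODA, 2024; arXiv:2304.02063.

[9] S. Korman, On the use of randomization in the online set cover problem, M.Sc. thesis, Weizmann Institute of Science, 2004.

[10] A. Mehta, T. Roughgarden, M. Sundararajan, Beyond Moulin mechanisms, Games and Economic Behavior 67 (2009) 125–155.

[11] H. Moulin, Incremental cost sharing: characterization by coalition strategy-proofness, Social Choice and Welfare 16 (1999) 279–320.

[12] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, Journal of Computer and System Sciences 37 (1988) 130–143.

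[13] T. Roughgarden, M. Sundararajan, Approximately efficient cost-sharing mechanisms, 2006; arXiv:cs/0606127.

[14] V.V. Vazirani, Approximation Algorithms, Springer, 2001.
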